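\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\problembox}[1]{\begin{center}\fbox{\begin{minipage}{0.85\textwidth}\small #1\end{minipage}}\end{center}}

\begin{document}

\begin{frontmatter}

\title{Efficient Approximation Schemes for Product Sequencing and Pricing under the Cascade Browse Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two revenue maximization problems posed by Tang and Yuan. A consumer scans a list of at most $B$ products, goes on after each product with a product-dependent probability, and then chooses among the products she has seen according to the Multinomial Logit (MNL) model. The first problem is to select and order the products. The second is to set their prices as well. Tang and Yuan obtained approximation ratios arbitrarily close to $1/4$. For both problems we give a deterministic $(1-\epsilon)$-approximation whose running time is $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial in the input length. The pricing algorithm also allows each product its own price sensitivity. We then show that the first problem is strongly NP-hard and has no fully polynomial-time approximation scheme (FPTAS) unless $\mathrm{P}=\mathrm{NP}$. Under the same hypothesis, the second problem has no FPTAS when price sensitivities may differ across products.
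\end{abstract}

\end{frontmatter}

\section{Introduction}
We consider a platform that fills a vertical list of display positions with products, and possibly prices them, in order to maximize its expected revenue. Consumers follow the cascade browse model of Tang and Yuan \cite{tang2020product}. A consumer reads the list from the top, and each product has its own probability of making her stop. When she stops, she makes an MNL choice among the products read so far. A product therefore affects the others in two ways: it competes with them for the purchase, and it reduces the audience of every product below it.

The algorithms of \cite{tang2020product} look for one good set of products that is read in full with probability at least $\rho$. Their ratio approaches $\rho(1-\rho)\leq 1/4$, both with fixed prices and with pricing. To come close to the optimum, one must serve impatient and patient consumers with the same list. We do so by cutting a near-optimal list into at most $1/\epsilon^2$ blocks, describing each block by five numbers, and constructing a list with nearly the same description. The main obstacle is that the preference weights of different blocks can have unrelated magnitudes. Enumerating all these magnitudes together would make the degree of the running time depend on $\epsilon$. We show that, once the ratio between consecutive magnitudes is large, its exact value does not matter. The magnitudes can then be found by a shortest path computation when prices are fixed, and can be prescribed in advance when prices are adjustable.

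Our contributions are the following, where $|I|$ is the length of the input.
\begin{enumerate}
\item For product selection and sequencing, we give a deterministic $(1-\epsilon)$-approximation with running time $2^{O(\epsilon^{-10}\log(1/\epsilon))}|I|^{O(1)}$ (Theorem \ref{thm:A}). This is an efficient polynomial-time approximation scheme (EPTAS). It needs no bound on the spread of the revenues, weights or continuation probabilities.
\item We obtain the same guarantee for joint selection, sequencing and pricing, even with product-specific price sensitivities (Theorem \ref{thm:B}).
\item We prove that the first problem is strongly NP-hard and has no FPTAS unless $\mathrm{P}=\mathrm{NP}$, even without a cardinality constraint. With product-specific sensitivities, the second problem has no FPTAS either, unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:hard}).
\end{enumerate}

\textbf{Literature Review:} The closest work is \cite{tang2020product}, whose model builds on the cascade models for search results and advertisements \cite{craswell2008,kempe2008}. We know of no ratio better than theirs for either problem, and of no earlier hardness result. The same authors obtained a ratio close to $(1-1/e)/4$ for monotone submodular utilities under cascade browsing \cite{tangsubmodular}, and studied a multi-stage model with patience costs \cite{tangpatience}. More is known when the browsing depth is independent of the displayed products. In that setting Aouad and Segev \cite{aouad2021} give a polynomial-time approximation scheme under MNL choice, Gallego et al.\ \cite{gallego2020} give constant ratios under assumptions on the depth distribution, and El Housni and Udwani \cite{elhousni} treat general layouts. These results do not cover product-dependent continuation probabilities. Other related models let the consumer buy as she goes \cite{gao2021,najafi} or derive her stopping rule from search costs \cite{derakhshan2022}.

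Several of our tools come from earlier work. Discarding products of low reachability, and treating the last product separately, are ideas from \cite{kempe2008,tang2020product}. Guessing the numerator and denominator of the MNL revenue is used in \cite{desir2022}, and our separation of weight magnitudes is in the spirit of \cite{aouad2021}. Segev and Singla \cite{segevsingla} obtain efficient schemes for stochastic probing by reducing to a vector assignment problem of constant dimension. Lemma \ref{lem:list} is a variant of their tool, which we prove by the classical combination of enumeration and vertex rounding \cite{frieze1984}. Reductions from 3-Partition are standard in scheduling \cite{garey1979}, including scheduling with nonlinear costs \cite{hohn2015}.

\section{Preliminaries and Problem Formulation}
There are $N$ products $\Omega=[N]$ and $B$ display positions, where $1\leq B\leq N$. All input numbers are rational and written in binary.

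\paragraph{Some notations} As in \cite{tang2020product}, a capital letter $S$ stands for a sequence of distinct products, $\mathcal{S}$ for the underlying set, and $\oplus$ for concatenation. We write $S[t]$ for the $t$-th product of $S$ and $S_{\leq t}$ for the prefix of length $t$.

\subsection{Phase 1: Forming a consideration set}
Product $i$ has a continuation probability $\theta_i\in[0,1]$. We give it an independent coin that says ``continue'' with probability $\theta_i$. The consumer browses $S$ up to and including the first product whose coin says ``stop'', or to the end if there is none. Let $J$ be the number of products she browses. The \emph{reachability} of $S[t]$ is
\[\Pr[J\geq t]=\prod_{s<t}\theta_{S[s]}.\]

\subsection{Phase 2: Making a purchase}
Product $i$ has a revenue $\alpha_i$ and a preference weight $\beta_i>0$. Put $\gamma_i=\alpha_i\beta_i$, $\Gamma(\mathcal{S})=\sum_{i\in\mathcal{S}}\gamma_i$ and $V(\mathcal{S})=\sum_{i\in\mathcal{S}}\beta_i$. The expected revenues of a consideration set and of a sequence are
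\[g(\mathcal{S})=\frac{\Gamma(\mathcal{S})}{1+V(\mathcal{S})},\qquad f(S)=\mathbb{E}\,[g(\mathcal{S}_{\leq J})].\]
We use two immediate properties of disjoint sets $\mathcal{S}$ and $\mathcal{S}'$.
\begin{itemize}
\item \emph{Averaging.} The value $g(\mathcal{S}\cup\mathcal{S}')$ is the weighted average of $g(\mathcal{S})$, with weight $1+V(\mathcal{S})$, and the numbers $\alpha_i$ for $i\in\mathcal{S}'$, with weights $\beta_i$.
\item \emph{Subadditivity.} If the revenues are nonnegative, then $g(\mathcal{S}\cup\mathcal{S}')\leq g(\mathcal{S})+g(\mathcal{S}')$.
\end{itemize}

\subsection{Problem Formulation}
\subsubsection{Revenue maximizing product selection and sequencing}
In the first problem, $\alpha_i\geq0$ and $\beta_i>0$ are part of the input.
\problembox{\textbf{P.A} \quad $\max f(S)$ \quad \textbf{subject to:} $|S|\leq B$.}

\subsubsection{Joint product selection, sequencing, and pricing}
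In the second problem, product $i$ has a quality $q_i$, a cost $c_i$ and a price sensitivity $b_i>0$. At price $p$ it has
\[\alpha_i(p)=p-c_i,\qquad \beta_i(p)=e^{q_i-b_ip},\qquad \gamma_i(p)=\alpha_i(p)\beta_i(p).\]
We write $g(\mathcal{S},\mathbf{p})$ and $f(S,\mathbf{p})$ for the revenues under a price vector $\mathbf{p}$. The problem of \cite{tang2020product} is the case in which every $b_i$ equals $1$.
\problembox{\textbf{P.B} \quad $\max f(S,\mathbf{p})$ \quad \textbf{subject to:} $|S|\leq B$, $\mathbf{p}\in\mathbb{R}^N$.}
In either problem, $\OPT$ is the supremum of the objective. It is finite (for \textbf{P.B}, see Lemma \ref{lem:range}), and we may assume that it is positive.

\section{Revenue maximizing product selection and sequencing}
\label{sec:A}
Fix $\epsilon<1/8$ such that $1/\epsilon$ is an integer. Let $Z$ be a power of two with $\OPT\leq Z\leq2\,\OPT$, which our algorithms will find by enumeration. Put
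\[H=Z/\epsilon,\qquad \eta=\epsilon^4/18,\]
and let $\Lambda$ be the least power of two that is at least $N/\eta$. The first three lemmas apply to both \textbf{P.A} and \textbf{P.B}.

Adding a product can lower $g$. We first show that we may nevertheless credit each consumer with the best prefix she has browsed. Define
\[F(S)=\mathbb{E}\Big[\max_{0\leq t\leq J}g(\mathcal{S}_{\leq t})\Big]\geq f(S).\]
To \emph{prune} $S$, scan it from the top, and keep product $i$ if and only if $\alpha_i$ exceeds the value of $g$ on the products kept so far.

\begin{lemma}
\label{lem:prune}
Let $S^\circ$ be obtained by pruning $S$. Then every product of $S^\circ$ has positive revenue, $g$ is nondecreasing along the prefixes of $S^\circ$, and $f(S^\circ)\geq F(S)$.
\end{lemma}
\emph{Proof:} Let $\mathcal{C}_t$ be the set of products kept among the first $t$. By averaging, $g(\mathcal{C}_t)$ is nondecreasing in $t$, and it starts at $0$. This gives the first two claims. Every product of $\mathcal{S}_{\leq t}\setminus\mathcal{C}_t$ has revenue at most $g(\mathcal{C}_t)$, so averaging also gives $g(\mathcal{S}_{\leq t})\leq g(\mathcal{C}_t)$.

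Use the same coins for $S$ and $S^\circ$. A consumer who browses $J$ products of $S$ browses all of $\mathcal{C}_J$ in $S^\circ$. Her consideration set under $S^\circ$ therefore has value at least $g(\mathcal{C}_J)\geq\max_{t\leq J}g(\mathcal{S}_{\leq t})$. $\Box$

The next lemma shows that a bounded number of prefixes account for nearly all of the optimal revenue. Its truncation step is the argument of \cite[Lemma 1]{tang2020product}. For a sequence cut into blocks $Q^1,\dots,Q^K$, we write $\mathcal{Q}^{\leq k}$ for the union of the first $k$ blocks.

\begin{lemma}
\label{lem:ref}
There is a feasible sequence $Q=Q^1\oplus\dots\oplus Q^K$ (together with prices, in \textbf{P.B}) with $1\leq K\leq\epsilon^{-2}$ nonempty blocks and positive revenues, such that the following holds. Let $z_k=g(\mathcal{Q}^{\leq k})$, and let $\rho_k$ be the reachability of the last product of $Q^k$. Then $\rho_K\geq\epsilon$, $0=z_0\leq z_1\leq\dots\leq z_K\leq H$, and
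\begin{equation}
\label{eq:ref}
\sum_{k=1}^K\rho_k(z_k-z_{k-1})\geq(1-4\epsilon)\OPT.
\end{equation}
\end{lemma}
\emph{Proof:} By Lemma \ref{lem:prune}, there is a pruned feasible sequence $O$ with $f(O)\geq(1-\epsilon)\OPT$. In \textbf{P.B} we fix its prices. Write $O=P\oplus P'$, where $P$ consists of the products of reachability at least $\epsilon$. The consumer enters $P'$ with probability less than $\epsilon$. If she does, she browses it as she would browse $P'$ alone. Subadditivity gives $f(O)\leq f(P)+\epsilon f(P')$. Since $P'$ is feasible, $f(P)\geq(1-2\epsilon)\OPT$. Moreover $\epsilon g(\mathcal{P})\leq f(P)\leq Z$, so $g(\mathcal{P})\leq H$.

The integer $\lfloor g(\mathcal{P}_{\leq t})/(\epsilon Z)\rfloor$ is nondecreasing in $t$ and lies between $0$ and $\epsilon^{-2}$. End a block at each position where it increases, and delete the products after the last such position. This defines $Q$. If a consumer browsing $P$ completes exactly $k$ blocks, her consideration set has value at most $z_k+\epsilon Z$. She completes at least $k$ blocks with probability $\rho_k$. Hence
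\[f(P)\leq\sum_{k=1}^K\rho_k(z_k-z_{k-1})+\epsilon Z.\]
Since $Z\leq2\,\OPT$, this proves (\ref{eq:ref}), and in particular $K\geq1$. $\Box$

We fix $Q$ from now on and describe it by a short list of numbers.

\paragraph{Scales} Let $U_0=1$, and let $U_k$ be the least power of two that is at least $1+V(\mathcal{Q}^{\leq k})$. The \emph{pattern} of $Q$ is the vector $\mathbf{r}$ with
\[r_k=\min\{U_k/U_{k-1},\Lambda\}\in\{1,2,4,\dots,\Lambda\},\qquad k\in[K].\]
A \emph{scale vector} $\mathbf{u}=(u_0,\dots,u_K)$ with $u_0=1$ \emph{fits} $\mathbf{r}$ if $\min\{u_k/u_{k-1},\Lambda\}=r_k$ for every $k\in[K]$.

\paragraph{Signatures} If $\theta_i>0$, compute a rational $w_i\geq0$ with
\begin{equation}
\label{eq:w}
-\ln\theta_i-\epsilon/N\leq w_i\leq-\ln\theta_i.
\end{equation}
If $\theta_i=0$, put $w_i=\infty$. A \emph{layout} $X$ consists of $K$ disjoint, possibly empty, blocks $X^1,\dots,X^K$, whose products are labelled \emph{ordinary} or \emph{closing}. We display it block by block, with the ordinary products first in each block. Given $\mathbf{u}$, a product $i$ in block $k$ has a vector with $K$ groups of five coordinates. Only group $k$ is nonzero, and it equals
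\begin{equation}
\label{eq:vec}
\begin{cases}
\big(\frac{\gamma_i}{Hu_k},\ \frac{\beta_i}{u_k},\ \epsilon w_i,\ 0,\ 0\big)&\text{if $i$ is ordinary},\\[2pt]
\big(\frac{\gamma_i}{Hu_k},\ \frac{\beta_i}{u_k},\ 0,\ \epsilon w_i,\ 1\big)&\text{if $i$ is closing and $k<K$},\\[2pt]
\big(\frac{\gamma_i}{Hu_k},\ \frac{\beta_i}{u_k},\ 0,\ 0,\ 1\big)&\text{if $i$ is closing and $k=K$}.
\end{cases}
\end{equation}
The \emph{signature} $\mathbf{v}=(v_{k,h})$ of $X$ under $\mathbf{u}$ is the sum of these vectors.

We view $Q$ as the layout in which exactly the last product of each block is closing. Let $\mathbf{v}^*$ be its signature under $(U_0,\dots,U_K)$. Then $\mathbf{v}^*\in[0,1]^{5K}$. Indeed, $\Gamma(\mathcal{Q}^k)\leq z_kU_k\leq HU_k$ and $V(\mathcal{Q}^k)\leq U_k$, and the $w_i$ of all products of $Q$ except the last sum to at most $\ln(1/\epsilon)\leq1/\epsilon$.

The next lemma says that a layout with nearly this signature is nearly optimal, even if its scales are far from those of $Q$.

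\begin{lemma}
\label{lem:transfer}
Let $\mathbf{u}$ fit $\mathbf{r}$. Let $X$ be a layout whose products have their true continuation probabilities and arbitrary values $\gamma_i\geq0$, $\beta_i>0$. Suppose that its signature under $\mathbf{u}$ satisfies
\begin{equation}
\label{eq:close}
v_{k,1}\geq v^*_{k,1}-3\eta,\qquad v_{k,h}\leq v^*_{k,h}+3\eta\qquad(k\in[K],\ 2\leq h\leq5).
\end{equation}
Then $F(X)\geq(1-8\epsilon)\OPT$, where $F$ is computed from these values.
\end{lemma}
\emph{Proof:} Fix $k\in[K]$. We first bound $g(\mathcal{X}^{\leq k})$. For $0\leq j\leq k$, put $\lambda_j=U_j/U_k$ and $\lambda'_j=u_j/u_k$. Both are at most $1$. If one of $r_{j+1},\dots,r_k$ equals $\Lambda$, both are at most $1/\Lambda\leq\eta$. Otherwise they are equal. In either case $|\lambda_j-\lambda'_j|\leq\eta$. Let
\[x=\frac{\Gamma(\mathcal{Q}^{\leq k})}{HU_k}=\sum_{j=1}^k\lambda_jv^*_{j,1},\qquad
y=\frac{1+V(\mathcal{Q}^{\leq k})}{U_k}=\lambda_0+\sum_{j=1}^k\lambda_jv^*_{j,2}.\]
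Then $y>1/2$ and $x/y=z_k/H\leq1$. By (\ref{eq:close}) and $\mathbf{v}^*\in[0,1]^{5K}$,
\begin{align*}
\frac{\Gamma(\mathcal{X}^{\leq k})}{Hu_k}&=\sum_{j=1}^k\lambda'_jv_{j,1}\geq x-4K\eta,\\
\frac{1+V(\mathcal{X}^{\leq k})}{u_k}&=\lambda'_0+\sum_{j=1}^k\lambda'_jv_{j,2}\leq y+5K\eta.
\end{align*}
Since $18K\eta\leq\epsilon^2$, it follows that
\begin{equation}
\label{eq:gbound}
g(\mathcal{X}^{\leq k})\geq H\,\frac{x-4K\eta}{y+5K\eta}\geq H\Big(\frac xy-\frac{9K\eta}{y}\Big)\geq z_k-\epsilon Z.
\end{equation}

We next bound the probability that all of $\mathcal{X}^{\leq k}$ is browsed. Block $k$ has at most one closing product, because $v_{k,5}\leq1+3\eta<2$. It is therefore enough that ``continue'' appears on the coins of all products in blocks $1,\dots,k-1$ and of all ordinary products in block $k$. The $w_i$ of these products sum to
\[\frac1\epsilon\Big(\sum_{j\leq k}v_{j,3}+\sum_{j<k}v_{j,4}\Big)\leq-\ln\rho_k+\frac{6K\eta}{\epsilon}\leq-\ln\rho_k+\epsilon.\]
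Here we used (\ref{eq:close}), and the fact that the same expression for $\mathbf{v}^*$ is at most $-\ln\rho_k$ by (\ref{eq:w}). The lower bound in (\ref{eq:w}) now shows that the probability is at least $e^{-2\epsilon}\rho_k\geq(1-2\epsilon)\rho_k$.

Let $\kappa\geq0$ be the largest $k$ for which all of $\mathcal{X}^{\leq k}$ is browsed. By (\ref{eq:gbound}) and (\ref{eq:ref}),
\begin{align*}
F(X)\geq\mathbb{E}[z_\kappa]-\epsilon Z&=\sum_{k=1}^K\Pr[\kappa\geq k](z_k-z_{k-1})-\epsilon Z\\
&\geq(1-2\epsilon)(1-4\epsilon)\OPT-2\epsilon\,\OPT\geq(1-8\epsilon)\OPT.\quad\Box
\end{align*}

Lemma \ref{lem:transfer} leads to an auxiliary problem. Suppose that each product has an explicit list of \emph{options}, and that option $o$ has a rational vector $\mathbf{v}(o)\in[0,1]^d$. A \emph{selection} $X$ contains at most one option of each product, and $\mathbf{v}(X)$ is the sum of its vectors.
\problembox{\textbf{P.1} \quad Find a list $\mathcal{L}$ of selections with the following property. For every selection $X^*$ with $\mathbf{v}(X^*)\in[0,1]^d$, some $X\in\mathcal{L}$ satisfies
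\[|X|\leq|X^*|\quad\text{and}\quad\|\mathbf{v}(X)-\mathbf{v}(X^*)\|_\infty\leq\eta.\]}

To apply \textbf{P.1} we need a scale vector, and the pattern determines only part of it. Given $\mathbf{r}$, split $\{0,1,\dots,K\}$ into intervals, called \emph{epochs}, by starting a new interval at every $k$ with $r_k=\Lambda$. In an epoch $\{l,\dots,l'\}$, the \emph{anchor} $u_l$ determines the other scales through $u_k=r_ku_{k-1}$. The \emph{window} of the epoch is the set of products $i$ with
\[u_l/\Lambda<1+\beta_i\leq u_{l'}.\]
The first epoch has anchor $1$. A choice of the other anchors gives a scale vector that fits $\mathbf{r}$ exactly when $u_{l'+1}\geq\Lambda u_{l'}$ at each boundary between epochs. In that case the windows are pairwise disjoint.

\textbf{Description of Algorithm 1.} Let $R=\max_ig(\{i\})$. Enumerate all powers of two $Z\in[R,2NR]$, all $K\in[\epsilon^{-2}]$, all $\mathbf{r}\in\{1,2,4,\dots,\Lambda\}^K$, and all targets $\mathbf{t}\in\{0,\eta,2\eta,\dots,1\}^{5K}$. For each combination, do the following.
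\begin{enumerate}
\item Consider each epoch with each possible anchor. For epochs other than the first, these are the powers of two in $[1,2(1+V(\Omega))]$. Give every product in the window one option for each block $k\geq1$ of the epoch and each label, with vector (\ref{eq:vec}). Discard options with a coordinate above $1$, and solve \textbf{P.1}.
\item Call a member of the resulting list \emph{acceptable} if every block $k\geq1$ of the epoch has $v_{k,1}\geq t_{k,1}-2\eta$ and $v_{k,h}\leq t_{k,h}+2\eta$ for $2\leq h\leq5$. If there is an acceptable member, create a node for this epoch and anchor, and store there an acceptable member of least size.
\item Join a node of an epoch ending at $l'$ to a node of the next epoch if $u_{l'+1}\geq\Lambda u_{l'}$. Among the paths that visit all epochs, find one whose stored selections have least total size. If it exists and its total is at most $B$, combine its selections into a layout and prune it.
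\end{enumerate}
Return the pruned sequence $S^{\mathrm{alg_1}}$ with the largest value of $f$.

We now solve \textbf{P.1} and then analyze the algorithm.

\subsection{An algorithm for \textbf{P.1}}
\begin{lemma}
\label{lem:list}
\textbf{P.1} can be solved deterministically in time $2^{O(d^3\eta^{-1}\log(d/\eta))}$ times a fixed polynomial in the length of its input.
\end{lemma}
\emph{Proof:} Put $\xi=\eta/(4d)$, $\ell=d/\xi$ and $\mu=\eta/(4\ell)\leq\xi$. An option is \emph{large} if some coordinate exceeds $\xi$, and \emph{small} otherwise. Its \emph{type} is its vector rounded down to multiples of $\mu$. For each type, form a shortlist of $d/\mu+\ell$ distinct products that have an option of that type, or of all such products if there are fewer. Record one option of that type for each product on the shortlist.

Enumerate all selections $Y$ of at most $\ell$ recorded options, and all $\mathbf{s}\in\{0,\eta/4,2\eta/4,\dots,1\}^d$. For each pair, consider the following linear program. It has a variable $x_o\geq0$ for each small option of each product not used by $Y$.
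\begin{align*}
\min\sum_ox_o\quad\text{subject to}\quad&s_h\leq\sum_ox_ov_h(o)\leq s_h+\eta/4&&(h\in[d]),\\
&\sum_{o\text{ of }i}x_o\leq1&&(i\in\Omega).
\end{align*}
If it is feasible, compute an optimal vertex $\mathbf{x}$ and add $Y\cup\{o:x_o=1\}$ to $\mathcal{L}$. There are at most $(1+1/\mu)^d$ types, so the number of programs is $2^{O(\ell d\log(d/\eta))}$. This gives the running time.

Let $X^*$ be a selection with $\mathbf{v}(X^*)\in[0,1]^d$. The coordinates of $\mathbf{v}(X^*)$ sum to at most $d$, so $X^*$ has at most $\ell$ large options. Call a product \emph{heavy} if $X^*$ uses an option of it with a coordinate above $\mu$. There are at most $d/\mu$ heavy products, and they include the products of the large options.

We replace the large options of $X^*$ one at a time by recorded options of the same type. If the product of the large option is on the shortlist for that type, we use the option recorded for it. Otherwise the shortlist is full, so it contains a product that is neither heavy nor used in an earlier replacement. We use the option recorded for that product, and delete its old option from $X^*$ if it had one.

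Let $Y$ consist of the replacements, and let $X'$ consist of the small options of $X^*$ that remain. Then $Y\cup X'$ is a selection, $|Y|+|X'|\leq|X^*|$, and
\[\|\mathbf{v}(Y)+\mathbf{v}(X')-\mathbf{v}(X^*)\|_\infty\leq2\ell\mu=\eta/2.\]
Take this $Y$, and let $\mathbf{s}$ be $\mathbf{v}(X')$ rounded down to multiples of $\eta/4$. The program is feasible and has value at most $|X'|$. Hence the selection added to $\mathcal{L}$ has size at most $|X^*|$. Also, $\sum_ox_o\mathbf{v}(o)$ is within $\eta/4$ of $\mathbf{v}(X')$ in each coordinate.

It remains to bound the loss from the fractional variables. Let $n_1$ be the number of products whose constraint is tight, and let $n_2$ be the number of products with a variable strictly between $0$ and $1$. The vertex has at most $d+n_1$ positive variables, since the two constraints for one coordinate are parallel. It has at least $n_1+n_2$ positive variables, since a product counted in both numbers has at least two. Thus $n_2\leq d$, and dropping the fractional variables changes each coordinate by at most $d\xi=\eta/4$. The three errors sum to at most $\eta$. $\Box$

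\subsection{Performance analysis of Algorithm 1}
\begin{theorem}
\label{thm:A}
Algorithm 1 returns a feasible solution to \textbf{P.A} with
\[f(S^{\mathrm{alg_1}})\geq(1-8\epsilon)\OPT\]
in time $2^{O(\epsilon^{-10}\log(1/\epsilon))}|I|^{O(1)}$. Hence \textbf{P.A} admits a deterministic EPTAS.
\end{theorem}
\emph{Proof:} The windows along a path are disjoint, so no product is used twice, and every sequence built in Step 3 is feasible. Subadditivity gives $R\leq\OPT\leq NR$. Some iteration therefore uses the correct $Z$, the $K$ and $\mathbf{r}$ of $Q$, and the target $\mathbf{t}$ obtained by rounding $\mathbf{v}^*$ down to multiples of $\eta$. We consider this iteration.

We first show that a path of total size at most $B$ exists. Take an epoch $\{l,\dots,l'\}$ with anchor $U_l$, which is among the anchors considered. Every product of $Q$ in a block of this epoch has $1+\beta_i\leq U_{l'}$. It can thus lie outside the window only if $1+\beta_i\leq U_l/\Lambda$. A single product is a feasible sequence, so $\gamma_i\leq Z(1+\beta_i)$. The products outside the window therefore contribute at most
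\[NZU_l/\Lambda\leq\eta HU_k\]
to $\Gamma(\mathcal{Q}^k)$, for each block $k$ of the epoch.

Let $X^*$ be the selection formed by the remaining products of $Q$ in this epoch, with their blocks and labels. On the blocks of the epoch, $\mathbf{v}(X^*)$ is at most $\mathbf{v}^*$ in every coordinate, and coordinate $(k,1)$ is at least $v^*_{k,1}-\eta$. By Lemma \ref{lem:list}, the list contains an acceptable selection of size at most $|X^*|$. The anchors $U_l$ satisfy the condition of Step 3, so their nodes form a path of total size at most $|Q|\leq B$.

Step 3 consequently produces a layout $X$, possibly from other anchors. Its scale vector fits $\mathbf{r}$, and acceptability implies (\ref{eq:close}). Lemma \ref{lem:transfer} gives $F(X)\geq(1-8\epsilon)\OPT$. By Lemma \ref{lem:prune}, the pruned sequence earns at least this much.

For the running time, there are $O(\log(2N))$ values of $Z$ and $(1+1/\eta)^{5K}$ targets. Since $x^K\leq K!\,e^x$ for $x\geq0$, the number of patterns is
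\begin{equation}
\label{eq:patterns}
(1+\log_2\Lambda)^K\leq 3\,K!\,\Lambda^2=2^{O(\epsilon^{-2}\log(1/\epsilon))}N^2.
\end{equation}
The number of anchors is polynomial in $|I|$, and Step 3 is a shortest path computation in a layered graph. Each instance of \textbf{P.1} has $d=5K\leq5\epsilon^{-2}$, so $d^3/\eta=O(\epsilon^{-10})$. The bound follows from Lemma \ref{lem:list}. $\Box$

\section{Joint product selection, sequencing, and pricing}
When prices are adjustable, a product can have any weight, so windows no longer separate the epochs. On the other hand, raising a price lowers the weight while increasing the revenue per sale. This lets us use the smallest scale vector that fits $\mathbf{r}$, namely $u_k=r_1r_2\cdots r_k$, and treat all blocks in one instance of \textbf{P.1}.

The function $\gamma_i(p)$ increases up to $p=c_i+1/b_i$ and decreases afterwards. Hence, for $\tau>0$, the price
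\[p_i(\tau)=\max\{c_i+1/b_i,\ (q_i-\ln\tau)/b_i\}\]
maximizes $\gamma_i(p)$ subject to $\beta_i(p)\leq\tau$. In this section we put $R=\max_i\gamma_i(p_i(1))>0$.

\begin{lemma}
\label{lem:range}
In \textbf{P.B}, $R/2\leq\OPT\leq NR$.
\end{lemma}
\emph{Proof:} Product $i$ alone, at price $p_i(1)$, earns at least $\gamma_i(p_i(1))/2$. This gives the lower bound. For the upper bound, by Lemma \ref{lem:prune} and subadditivity it suffices to show that one product at a price $p>c_i$ earns at most $R$. If $\beta_i(p)\leq1$, it earns at most $\gamma_i(p)\leq R$. Otherwise $p<q_i/b_i$, and it earns at most $p-c_i<\gamma_i(q_i/b_i)\leq R$. $\Box$

The options of our second algorithm are constructed in Section \ref{sec:options}. An option of product $i$ specifies a block, a label, a rational price $p$, and \emph{surrogate values} $\hat\gamma$ and $\hat\beta$ with
\begin{equation}
\label{eq:surrogate}
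\gamma_i(p)\geq\hat\gamma\geq0,\qquad\beta_i(p)\leq\hat\beta.
\end{equation}
By (\ref{eq:surrogate}), the true revenue of any set or sequence is at least the revenue computed from its surrogate values.

\textbf{Description of Algorithm 2.} Enumerate $O(\log(2N))$ consecutive powers of two $Z$ that include all those in $[R/2,2NR]$. Enumerate also all $K\in[\epsilon^{-2}]$ and all $\mathbf{r}\in\{1,2,4,\dots,\Lambda\}^K$. For each combination, do the following.
\begin{enumerate}
\item Put $u_k=r_1\cdots r_k$, construct the options, and solve \textbf{P.1}.
\item Display each selection of size at most $B$ in the list as a layout, and prune it using its surrogate values.
\end{enumerate}
Return the pruned sequence $S^{\mathrm{alg_2}}$ of largest surrogate revenue, with the prices $\mathbf{p}^{\mathrm{alg_2}}$ of its options.

\subsection{Constructing the price options}
\label{sec:options}
Let $\nu=\eta/N$ and $\mathcal{G}=\{0,\nu,2\nu,\dots,1\}$. Consider a product $i$, a block $k$ and a number $y\in\mathcal{G}$, and put $\tau=(y+\nu)u_k$. Compute rationals $p$ and $\bar x\geq0$ with
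\begin{equation}
\label{eq:round}
p_i(\tau)\leq p\leq p_i(\tau)+\frac{\nu}{2b_i},\qquad
\bar x\leq\min\Big\{1,\frac{\gamma_i(p)}{Hu_k}\Big\}\leq\bar x+\frac\nu2.
\end{equation}
For each $x\in\mathcal{G}$ with $x\leq\bar x$ and each label, create an option with price $p$ and surrogate values $\hat\gamma=xHu_k$ and $\hat\beta=\tau$. It satisfies (\ref{eq:surrogate}). Its vector is (\ref{eq:vec}) with the first two entries replaced by $x$ and $y$. As before, we discard options with a coordinate above $1$.

\begin{lemma}
\label{lem:options}
For the correct $Z$, $K$ and $\mathbf{r}$, there is a selection $X^*$ such that $|X^*|\leq B$, $\mathbf{v}(X^*)\leq\mathbf{v}^*$ in every coordinate, and $v_{k,1}(X^*)\geq v^*_{k,1}-2\eta$ for all $k$.
\end{lemma}
\emph{Proof:} Let $i\in\mathcal{Q}^k$ have price $p^*>c_i$ in $Q$. Put $x^*=\gamma_i(p^*)/(HU_k)$ and $y^*=\beta_i(p^*)/U_k$. Both lie in $[0,1]$. Since $u_k\leq U_k$, there is a price $p'\geq p^*$ with $\beta_i(p')=y^*u_k$. It satisfies
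\[\gamma_i(p')\geq(p^*-c_i)y^*u_k=x^*Hu_k.\]
Let $y$ be $y^*$ rounded down to $\mathcal{G}$, and let $\tau$, $p$ and $\bar x$ be the numbers constructed for $(i,k,y)$. Then $\beta_i(p')\leq\tau$, so $\gamma_i(p_i(\tau))\geq x^*Hu_k$. By (\ref{eq:round}), $\gamma_i(p)\geq e^{-\nu/2}\gamma_i(p_i(\tau))$, and hence $\bar x\geq x^*-\nu$.

Let $x$ be $\min\{\bar x,x^*\}$ rounded down to $\mathcal{G}$, so that $x^*-2\nu\leq x\leq x^*$. Choose the option of $i$ with block $k$, entries $x$ and $y$, and the label that $i$ has in $Q$. Its vector is at most that of $i$ in $Q$, so it was not discarded. These options form $X^*$, and the bounds follow by summing over at most $N$ products. $\Box$

\subsection{Performance analysis of Algorithm 2}
\begin{theorem}
\label{thm:B}
For arbitrary price sensitivities $b_i>0$, Algorithm 2 returns a feasible solution to \textbf{P.B} with
\[f(S^{\mathrm{alg_2}},\mathbf{p}^{\mathrm{alg_2}})\geq(1-8\epsilon)\OPT\]
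in time $2^{O(\epsilon^{-10}\log(1/\epsilon))}|I|^{O(1)}$. Hence \textbf{P.B} admits a deterministic EPTAS.
\end{theorem}
\emph{Proof:} Consider the iteration with the correct $Z$, $K$ and $\mathbf{r}$. By Lemmas \ref{lem:list} and \ref{lem:options}, its list contains a selection $X$ with $|X|\leq B$ and $\|\mathbf{v}(X)-\mathbf{v}(X^*)\|_\infty\leq\eta$. View $X$ as a layout with its surrogate values. Its signature under $\mathbf{u}$ equals $\mathbf{v}(X)$, except that each coordinate $(k,2)$ is larger by at most $N\nu=\eta$. So (\ref{eq:close}) holds, and $\mathbf{u}$ fits $\mathbf{r}$. By Lemmas \ref{lem:transfer} and \ref{lem:prune}, the pruned sequence has surrogate revenue at least $(1-8\epsilon)\OPT$. The returned sequence has at least this surrogate revenue, and its true revenue is no smaller.

Each product has $O(KN^2/\eta^2)$ options, so the running time follows from (\ref{eq:patterns}) and Lemma \ref{lem:list} once we check the precision. The number $R$ can be extremely small, so we store $Z$ by its exponent. The numbers $p_i(\tau)$, $\ln R$ and $\ln\gamma_i(p)=\ln(p-c_i)+q_i-b_ip$ can be computed to polynomially many bits in polynomial time. This suffices to list the values of $Z$ and to satisfy (\ref{eq:round}). All later steps use surrogate values only. Every surrogate revenue is $Z$ times a rational of length polynomial in $|I|$ and $1/\epsilon$, and any two values of $Z$ differ by a factor polynomial in $N$. Pruning and the final comparison can therefore be done exactly. $\Box$

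\section{Hardness of the two problems}
We now show that the dependence on $1/\epsilon$ in Theorems \ref{thm:A} and \ref{thm:B} cannot be made polynomial unless $\mathrm{P}=\mathrm{NP}$. The symbols introduced here are local to this section.

An instance of 3-Partition consists of positive integers $a_1,\dots,a_{3m}$ and $T$, with $T/4<a_j<T/2$ and $A:=\sum_ja_j=mT$. The question is whether the $a_j$ can be split into $m$ groups of sum $T$. This problem is NP-complete even when the numbers are written in unary \cite{garey1979}.

Put $M=2A^3$. We create $N=4m$ products, each with three numbers $s_i$, $a_i$ and $e_i$.
\begin{itemize}
\item For $j\in[3m]$, product $j$ is an \emph{item}, with $s_j=a_j$ and $e_j=-a_j^2/2$.
\item For $k\in[m]$, product $i=3m+k$ is \emph{separator $k$}, with $s_i=M$, $a_i=0$ and $e_i=-kM(M+T)$.
\end{itemize}
Given an ordering $S$ of all products, let $C_i$ and $A_i$ be the sums of $s_j$ and of $a_j$ over the products $j$ placed no later than $i$. Define
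\[\Psi(S)=\sum_{i\in\Omega}(e_i+s_iA_i)C_i.\]
We first show that minimizing $\Psi$ solves 3-Partition, and then realize $\Psi$ as the leading order-dependent term of the revenue.

\begin{lemma}
\label{lem:psi}
Let $\Psi_0=mMA^2/2-M\big(T^2/2+M(M+T)\big)\sum_{l=1}^ml^2$. If a partition exists, then $\min_S\Psi(S)\leq\Psi_0+A^3/2$. Otherwise $\min_S\Psi(S)\geq\Psi_0+A^3$.
\end{lemma}
\emph{Proof:} Suppose that the $l$-th separator in $S$ is separator $k_l$, and that the $a_j$ of the items before it sum to $x_l$. This separator contributes
\[M\big(x_l-k_l(M+T)\big)(x_l+lM)\]
to $\Psi(S)$. An item $j$ preceded by $n_j$ separators contributes
\[\tfrac12\big(A_j^2-(A_j-a_j)^2\big)(A_j+Mn_j).\]
The differences of squares telescope, both over all items and over the items after any given separator. So the items together contribute $E+\frac M2\sum_l(A^2-x_l^2)$, for some $E\in[0,A^3/2]$. Adding the contributions and completing the squares gives
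\[\Psi(S)=\Psi_0+E+\frac M2\sum_{l=1}^m(x_l-lT)^2+M(M+T)\sum_{l=1}^m(l-k_l)(x_l+lM).\]
If a partition exists, we display its groups in turn and put separator $l$ after the $l$-th group. Both sums then vanish.

Suppose that no partition exists. If $k_l=l$ for all $l$, the second sum vanishes. Some integer $x_l$ differs from $lT$, so $\Psi(S)\geq\Psi_0+M/2=\Psi_0+A^3$. If the separators are in any other order, then
\[\sum_l(l-k_l)l=\tfrac12\sum_l(l-k_l)^2\geq1,\qquad\Big|\sum_l(l-k_l)x_l\Big|\leq m^2A\leq A^3.\]
The second sum is then at least $M-A^3\geq1$, and again $\Psi(S)\geq\Psi_0+A^3$. $\Box$

Put $d_i=e_i-s_i^2$, $L=2\sum_i(s_i+|d_i|)$ and $\delta=1/(c_0L^4)$, where $c_0$ is a sufficiently large absolute integer. The constants hidden in $O(\cdot)$ below are absolute and do not depend on $c_0$. Our instance of \textbf{P.A} has $B=N$ and
\[\gamma_i=s_i+\delta d_i,\qquad\beta_i=\delta(s_i+a_i),\qquad\alpha_i=\gamma_i/\beta_i,\qquad\theta_i=1-\delta^4s_i.\]
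All numerators and denominators are polynomially bounded in $A$. We have $\alpha_i\geq1/(4\delta)$ and $V(\Omega)\leq\delta L$, and every value of $g$ lies in $[0,L]$. Every sequence is browsed in full with probability at least $1-\delta^4L$. Let $G=g(\Omega)$.

\begin{lemma}
\label{lem:expand}
There is a rational $f_0$, computable in polynomial time, such that every ordering $S$ of all products satisfies
\[f(S)=f_0-\delta^5\Psi(S)+O(\delta^6L^4).\]
\end{lemma}
\emph{Proof:} Let $G_i$ be the value of $g$ on the prefix ending with product $i$, and let $D_i$ be the sum of $d_j$ over that prefix. Then
\[G_i=\frac{C_i+\delta D_i}{1+\delta(C_i+A_i)}=C_i+\delta(D_i-C_i^2-C_iA_i)+O(\delta^2L^3).\]
If $i$ is not last, the consumer stops at $i$ with probability $\delta^4s_i(1-O(\delta^4L))$. If $i$ is last, then $G_i=G$. Hence
\begin{equation}
\label{eq:fexp}
f(S)=G-\delta^4\sum_is_i(G-G_i)+O(\delta^8L^3).
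\end{equation}
Let $C=\sum_is_i$. By telescoping $C_i^2-(C_i-s_i)^2$ and $C_i^3-(C_i-s_i)^3$, and by exchanging the order of summation, we obtain
\begin{align*}
\sum_is_iC_i&=\tfrac12\Big(C^2+\sum_is_i^2\Big),\\
\sum_is_iC_i^2&=\tfrac13\Big(C^3-\sum_is_i^3\Big)+\sum_is_i^2C_i,\\
\sum_is_iD_i&=\sum_id_i(C+s_i)-\sum_id_iC_i.
\end{align*}
Since $d_i+s_i^2=e_i$, the sum $\sum_is_iG_i$ equals $-\delta\Psi(S)+O(\delta^2L^4)$ plus an explicit number that does not depend on $S$. Substituting this in (\ref{eq:fexp}) proves the lemma. $\Box$

Our instance of \textbf{P.B} has the same $B$ and $\theta_i$, and
\[c_i=0,\qquad b_i=\frac1{\alpha_i-G},\qquad q_i=\ln\beta_i+b_i\alpha_i.\]
Since $\alpha_i\geq2G$, we have $b_i>0$ and $1\leq b_i\alpha_i\leq2$. At the prices $p_i=\alpha_i$, this is the instance of \textbf{P.A} above. The choice of $b_i$ makes these prices optimal for the full set $\Omega$. It comes from the known constant adjusted markup property of MNL pricing (see \cite{gallego2014}), of which (\ref{eq:loss}) below is a quantitative form. The notation $f(S)$, without prices, continues to refer to the instance of \textbf{P.A}.

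\begin{lemma}
\label{lem:stable}
Both instances have $\OPT=f_0-\delta^5\min_S\Psi(S)+O(\delta^6L^4)$.
\end{lemma}
\emph{Proof:} The lower bound follows from Lemma \ref{lem:expand}. It suffices to prove the upper bound for \textbf{P.B}. Every ordering $S$ of all products has $f(S)\geq G-\delta^4L^2$. By this and Lemma \ref{lem:prune}, we need only consider solutions $(S,\mathbf{p})$ with positive prices and $f(S,\mathbf{p})\geq G-\delta^4L^2$.

Let $h_i=\gamma_i-G\beta_i=\beta_i/b_i$. Then $h_i\geq1/2$ and $\sum_ih_i=G$. Put $\xi_i=b_i(p_i-\alpha_i)\geq-2$ and
\[\psi(\xi)=1-(1+\xi)e^{-\xi}=\int_0^\xi te^{-t}\,dt\geq\frac{\min\{\xi^2,1\}}{2e}.\]
We have $\beta_i(p_i)=\beta_ie^{-\xi_i}$ and $(p_i-G)\beta_i(p_i)=h_i(1-\psi(\xi_i))$. The total weight under $\mathbf{p}$ is at most $e^2\delta L\leq1$. So every set $\mathcal{P}$ satisfies
\begin{equation}
\label{eq:loss}
G-g(\mathcal{P},\mathbf{p})=\frac{\sum_{i\notin\mathcal{P}}h_i+\sum_{i\in\mathcal{P}}h_i\psi(\xi_i)}{1+\sum_{i\in\mathcal{P}}\beta_i(p_i)}
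\geq\frac14\Big(N-|\mathcal{P}|+\sum_{i\in\mathcal{P}}\psi(\xi_i)\Big).
\end{equation}
In particular, no set earns more than $G$. The sequence $S$ is browsed in full with probability at least $1/2$, so $G-g(\mathcal{S},\mathbf{p})\leq2\delta^4L^2$. Now (\ref{eq:loss}) shows that $\mathcal{S}=\Omega$ and that $|\xi_i|=O(\delta^2L)$ for all $i$.

Thus $p_i$ and $\beta_i(p_i)$ are within a factor $1\pm O(\delta^2L)$ of $\alpha_i$ and $\beta_i$. Moving from the prices $\alpha_i$ to $\mathbf{p}$ therefore raises the value of each proper prefix by at most $O(\delta^2L^2)$. These prefixes have total probability at most $\delta^4L$, and the value of the full set does not rise. Hence $f(S,\mathbf{p})\leq f(S)+O(\delta^6L^3)$, and Lemma \ref{lem:expand} completes the proof. $\Box$

\begin{theorem}
\label{thm:hard}
\textbf{P.A} is strongly NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, there is no FPTAS for \textbf{P.A}, and none for \textbf{P.B} with product-specific price sensitivities. These statements hold even when $B=N$.
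\end{theorem}
\emph{Proof:} To make the instance of \textbf{P.B} rational, round each $q_i$ with error at most $\delta^6$. At positive prices, this multiplies every revenue by a factor between $e^{-2\delta^6}$ and $e^{2\delta^6}$. It changes $\OPT$ by $O(\delta^6L)$, so Lemma \ref{lem:stable} remains valid. Choose $c_0$ so that the error term of that lemma is at most $\delta^5/4$ in absolute value.

Let $\varphi=f_0-\delta^5(\Psi_0+A^3/2)$, and note that $A^3/2\geq1$. By Lemma \ref{lem:psi}, both instances satisfy
\[\OPT\geq\varphi-\delta^5/4\ \text{ if a partition exists},\qquad\OPT\leq\varphi-3\delta^5/4\ \text{ otherwise}.\]
The numbers in the instance of \textbf{P.A} are polynomially bounded, so \textbf{P.A} is strongly NP-hard.

Now take $\epsilon=\delta^5/(8L)$. Since $\OPT\leq2L$, a $(1-\epsilon)$-approximate solution earns at least $\varphi-\delta^5/2$ whenever a partition exists. Evaluating its revenue to within $\delta^5/10$ therefore decides 3-Partition. As $1/\epsilon$ is polynomial in $A$, an FPTAS would do so in polynomial time. $\Box$

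The same proof gives a quantitative bound. A 3-SAT instance with $n$ variables reduces to a unary 3-Partition instance of size $n^{O(1)}$, for which $1/\epsilon=n^{O(1)}$. Under the Exponential Time Hypothesis \cite{impagliazzo2001}, 3-SAT cannot be solved in time $2^{o(n)}$. Under this hypothesis, there is thus a constant $c>0$ such that neither problem in Theorem \ref{thm:hard} has a $(1-\epsilon)$-approximation running in time $2^{O(\epsilon^{-c})}|I|^{O(1)}$.

\section{Conclusion}
We have raised the approximation ratio for both problems of Tang and Yuan from nearly $1/4$ to $1-\epsilon$, with a running time whose polynomial degree does not depend on $\epsilon$. Unless $\mathrm{P}=\mathrm{NP}$, this cannot be improved to an FPTAS for sequencing with fixed prices, or for joint sequencing and pricing with product-specific sensitivities. Our reduction does not cover pricing with a common sensitivity, and we leave open whether that case has an FPTAS. We have not optimized the dependence on $\epsilon$, which is too large for direct practical use.

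\end{document}
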